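\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\hE}{\hat{\mathbb E}}
\newcommand{\hP}{\hat{\mathbb P}}
\newcommand{\one}{\mathbf 1}
\newcommand{\off}{\omega_{\mathrm{off}}}
\newcommand{\sign}{\operatorname{sign}}

\title{SGD Learns XOR from Linearly Many Samples\\ on a Two-Layer ReLU Network of Constant Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that minibatch stochastic gradient descent (SGD) on a two-layer ReLU network learns the XOR function $y=-x_1x_2$ on $\{\pm1\}^d$ to population logistic loss $o(1)$ from $O(d)$ samples. The width and step size can be constant, both layers are trained simultaneously, and $O(\log d)$ iterations suffice. The best previous guarantee for this network, due to Glasgow, uses $d\,\mathrm{polylog}(d)$ samples and polylogarithmic width. The order $d$ is optimal at every fixed width. To remove the logarithms, SGD draws its minibatches from one fixed training set and uses weight decay. The main difficulty is that the initial signal has size $d^{-1/2}$, while uniform convergence only gives constant accuracy and the ReLU gradient is discontinuous. We overcome this by revealing the training data only as the trajectory needs it, and by proving a local limit theorem for the minibatch noise.
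\end{abstract}

\section{Introduction}

A neural network trained by SGD can adapt its hidden units to the target function. The XOR function on the hypercube is a standard test of how much data this adaptation takes. Its label is uncorrelated with every linear function, and a random neuron has overlap about $d^{-1/2}$ with the two relevant directions, so training starts near a saddle. The neural tangent kernel needs $\Omega(d^2)$ samples for this problem \cite{wei}.

Glasgow \cite{glasgow} proved that online minibatch SGD on a two-layer ReLU network reaches loss $o(1)$ with $d\log^{C}d$ samples and width $\log^C d$, for a large constant $C$. On the other hand, $O(d)$ samples give small constant error if the network is allowed to be infinite or exponentially large \cite{wei,chizat,telgarsky,suzuki}. There is a natural reason for this gap. Leaving the saddle takes about $\log d$ rounds of amplification, and an online method pays for new samples in each round.

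This paper closes the gap by reusing the samples. Theorem~\ref{thm:main} shows that, for the distribution, architecture and loss of \cite{glasgow}, minibatch SGD on a training set of size $O(d)$ reaches loss $o(1)$ in $O(\log d)$ steps at constant width. The constant in the sample size does not depend on the target loss. Our training procedure differs from that of \cite{glasgow} in three ways: minibatches come from a fixed training set, the initialization is polynomially rather than polylogarithmically small, and there is weight decay. With all hyperparameters held constant we reach any prescribed constant loss. Switching the weight decay off then drives the loss to zero.

The analysis has two phases, as in \cite{glasgow}: neurons first find the signal, and then grow until they fit the data. Most of the new work is in the first phase. With $O(d)$ samples there are weight vectors at which the sampling error of the gradient is of constant order, which is $\sqrt d$ times the initial signal. We must show that SGD avoids the harmful ones, although it passes over the data about $\log d$ times.

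\subsection{Related Work}

\paragraph{Learning XOR with neural networks.}
The $O(d)$ sample bounds in \cite{wei,chizat} use infinite width, the bound in \cite{telgarsky} uses width of order $d^d$, and the bound in \cite{suzuki} uses exponential width and time. Kou et al.\ \cite{kou} obtain constant width and $O(\log d)$ iterations with a quadratic activation and a coordinatewise sign update, still with $d\,\mathrm{polylog}(d)$ samples. Glasgow's setting has been extended to Gaussian inputs \cite{braun}, with $d\,\mathrm{polylog}(d)$ samples, and to data with a spurious feature \cite{labonte}. Methods that exploit the coordinate system, such as a search over pairs of coordinates, need only $O(\log d)$ samples. Like \cite{glasgow}, we study rotationally invariant training. We know of no earlier $O(d)$ bound for such training of a polynomial-size ReLU network on this problem.

\paragraph{Reusing data.}
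For single-index models of information exponent two, online SGD needs about $d\log d$ samples in the step-size range of \cite{bagj}. Using a batch twice can act as a transformation of the labels \cite{dandi,lee}, which does not help with an even target. The closest result to ours is that of Kova\v cevi\'c et al.\ \cite{kovacevic}. They show that full-batch gradient descent on one neuron with a truncated quadratic activation learns a Gaussian single-index model from $O(d)$ samples. There the early dynamics are close to a power iteration, which is not the case for ReLU. Montanari and Wang \cite{montanari} derive a threshold on $n/d$ for feature learning in two-layer networks from a transition in the Hessian spectrum.

\paragraph{Techniques we build on.}
From \cite{glasgow} we take the two-phase outline, the decomposition of a neuron, the formulas for the population gradient at zero output, and the idea of replacing the loss derivative by its value on a cluster. The decoupling of neurons at small initialization appears in \cite{maennel}. Our treatment of hidden signs is related in spirit to the random-sign sequences of \cite{chen} and to the conditioning method of \cite{bolthausen}, but it needs neither stable iterates nor Gaussian data. That weight decay sustains the effective step size in scale-invariant models is discussed in \cite{liarora}. Band-limited test functions are a classical tool for local limit theorems.

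\subsection{Organization of Paper}
Section~\ref{sec:setup} defines the model, Section~\ref{sec:result} states the theorem, and Section~\ref{sec:overview} outlines its proof. Section~\ref{sec:disc} discusses limitations. The appendices contain the full proofs.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean or operator norm, and $a=b\pm\epsilon$ for $|a-b|\le\epsilon$. The letters $c,C$ denote positive absolute constants that may change from line to line. Asymptotic notation refers to $d\to\infty$ with all other constants fixed.

\section{Model and Setting}\label{sec:setup}

\subsection{Data}
The input $x$ is uniform on $\{\pm1\}^d$ and $y=-x_1x_2$. With $e_+=(e_1-e_2)/\sqrt2$ and $e_-=(e_1+e_2)/\sqrt2$, we have
\[
x=\sqrt2\,s\,e_y+\xi,\qquad s=x_1,\qquad \xi=(0,0,x_3,\dots,x_d).
\]
The variables $s,y,\xi$ are independent and uniform. We call $\mu(x)=\sqrt2\,s\,e_y$ the \emph{cluster} of $x$. The training set consists of $n$ independent inputs $x^{(i)}$, with components $s_i,y_i,\xi^{(i)}$. We write $\hP,\hE$ for its empirical distribution.

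\subsection{Training}
\paragraph{Model.} The network is $f(x)=\frac1p\sum_{j=1}^pa_j\sigma(w_j\cdot x)$, where $\sigma(r)=\max(r,0)$ and $\sigma'(r)=\one(r>0)$. The loss is $\ell(r)=2\log(1+e^{-r})$. We put $g(r)=-\ell'(r)=2/(1+e^r)$ and $L(f)=\E\,\ell(yf(x))$.

\paragraph{Initialization.} Independently, each $w_j$ is uniform on the sphere of radius $\theta$ and each $a_j$ is uniform on $\{\pm\theta\}$.

\paragraph{Minibatch SGD.} At step $t$, the minibatch $B_t$ consists of $d$ indices drawn independently and uniformly from $[n]$. Let
\[
G_t(w)=\frac1d\sum_{i\in B_t}g\big(y_if_t(x^{(i)})\big)\,y_i\,\sigma'(w\cdot x^{(i)})\,x^{(i)} .
\]
All neurons are updated simultaneously by
\begin{equation}\label{eq:sgd}
w\leftarrow(1-2\eta\lambda_t)w+\eta\,a\,G_t(w),\qquad a\leftarrow(1-\eta\lambda_t)a+\eta\,w\cdot G_t(w).
\end{equation}
This is SGD in the scaling of \cite{glasgow}, with weight decay twice as strong in the first layer as in the second. We take $\lambda_t=\lambda$ for $t<T$ and $\lambda_t=0$ for $t\ge T$, where
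\[
T=\Big\lceil\frac{1.02\log(1/\theta)}{\tau\eta}\Big\rceil,\qquad\tau=\frac{\sqrt2}4 .
\]
The procedure commutes with rotations, so our results also hold for a rotated hypercube.

\section{Main Result}\label{sec:result}

\begin{theorem}\label{thm:main}
There is an absolute constant $\lambda_0>0$ with the following property. Fix $\lambda\in(0,\lambda_0]$ and $\delta\in(0,1)$. Then fix, in this order, a sufficiently small $\eta>0$, a sufficiently large integer $K$, and a sufficiently large $A$. There is $C_1$ such that for all large $d$, training as in Section~\ref{sec:setup} with
\[
n=Kd,\qquad\theta=d^{-A},\qquad p\le d^{A/1000}
\]
satisfies both of the following with probability at least $1-\delta-4(3/4)^p$:
\begin{enumerate}
\item $L(f_T)\le25\lambda$, where $T=O(\log d)$;
\item $L(f_{T+k})\le C_1/k$ for all $1\le k\le d^{1/10}$.
\end{enumerate}
If $p\to\infty$ with $d$, then for the same constants the probability is $1-o(1)$.
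\end{theorem}

For example, take $\lambda=\lambda_0$, $\delta=0.01$ and $k=\lceil\log d\rceil$. With probability $0.98$, a network of width $21$ reaches loss $O(1/\log d)$ in $O(\log d)$ steps from $Kd$ samples, where $K$ is an absolute constant. Further training on the same samples gives loss $O(d^{-1/10})$. Proposition~\ref{prop:lower} shows that $\Omega(d)$ samples are necessary at every fixed width, for any step sizes, batches and weight decay.

\section{Proof Overview}\label{sec:overview}

Consider a neuron with $a>0$; the other case is symmetric. We write
\[
\alpha=|a|,\qquad\omega=w/\alpha=ze_++ve_-+\omega_\perp,\qquad\off=ve_-+\omega_\perp ,
\]
where $\omega_\perp$ is orthogonal to $e_\pm$. The \emph{signal} $z$ should grow, and $\off$ should shrink.

\subsection{Phase 1}
While the network is small, $g(yf)\approx1$. We first analyze a \emph{linearized} neuron, for which $g$ is replaced by $1$. Call a sample with $y_i=1$ \emph{undecided} if changing $s_i$ would change whether it activates the neuron. Up to endpoints, this means $|\xi^{(i)}\cdot\omega|<\sqrt2|z|$. Let $b$ be the fraction of undecided samples. For $z>0$, the drift of the signal on the training set is
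\[
\frac b{\sqrt2}+\frac{\sqrt2}n\sum_{i:\,y_i=1}\pi_is_i ,
\]
where $\pi_i\in\{0,\frac12,1\}$ is the activation of sample $i$ averaged over the two values of $s_i$. We need the first term to be at least $cz$ and the second to be smaller, even when $z\approx d^{-1/2}$.

\paragraph{There are enough undecided samples.}
The previous minibatch adds to each $\xi^{(i)}\cdot\omega$ a noise of constant size. This noise is nearly Gaussian at scale $d^{-1/2}$, and nearly independent for most pairs of samples. A second moment computation therefore reduces the bound $b\ge cz$ to a count at constant scale, where uniform convergence applies.

\paragraph{The signs stay hidden.}
To run one step we need the individual signs of the undecided samples in the minibatch. Of the other signs we need only a few sums. We reveal exactly this information. Individual signs are revealed at a rate proportional to $b$, and their total effect is a small fraction of the progress already made. The sums bias the drift by about $(1+\kappa)^t/\sqrt n$, where $\kappa\to0$ as $n/d\to\infty$. The signal grows like $(1+c\eta)^t/\sqrt d$, which is faster.

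\paragraph{Returning to the true dynamics.}
Since $\sigma'$ is discontinuous, a small change in $g$ could alter the trajectory. We show that no preactivation of the linearized neuron comes too close to zero. The two trajectories then have identical activation patterns.

\begin{lemma}[Output of Phase 1: informal; see Lemma~\ref{lem:phase1}]
With good probability, within $O(\log d)$ steps a given neuron grows by a large constant factor, while its signal has its initial sign.
\end{lemma}

\subsection{Phase 2}
Under weight decay, a neuron in a small network can grow by a large factor only by aligning with a cluster. Thus Phase 1 gives an aligned neuron for each cluster, and all unaligned neurons stay negligible. Samples of the opposite label push $\off$ toward zero with a force that does not vanish with $\|\off\|$. This force beats the constant sampling error, so alignment persists.

The four clusters may be fitted at different times. Weight decay keeps their loss derivatives comparable until all four are fitted. After it is switched off, the loss derivatives decay at a common rate, and $\|\off\|$ decays with them. This is why the population loss tends to zero at a fixed ratio $n/d$.

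\begin{lemma}[Phase 2 inductive step: informal; see Lemma~\ref{lem:step}]
If the loss derivative is nearly constant on each cluster and comparable across clusters, then aligned neurons stay aligned. Their contributions to the margins grow at a rate proportional to the loss derivative, minus a term of order $\lambda_t$.
\end{lemma}

\section{Conclusion and Discussion}\label{sec:disc}
At any sufficiently large fixed width, the sample complexity of learning XOR by SGD on a two-layer ReLU network is $\Theta(d)$. We note what remains open.

\paragraph{Weight decay.} We use it to keep $\|w\|\le|a|$ despite the minibatch noise, and to bound the margins. We do not prove an $O(d)$ bound without it, or with equal decay in the two layers.

\paragraph{Other batch sizes.} The proof needs minibatch noise, and it needs an epoch to consist of boundedly many steps. It covers neither full-batch gradient descent nor batch size one.

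\paragraph{Constants.} We have not optimized $K$ or $A$. Our failure probability is also larger than the $d^{-\omega(1)}$ stated in \cite{glasgow}. At constant width a constant failure probability is unavoidable, since all the $a_j$ may start with the same sign.

\begin{thebibliography}{99}
\bibitem{bagj} G.~Ben Arous, R.~Gheissari, A.~Jagannath. Online stochastic gradient descent on non-convex losses from high-dimensional inference. \emph{JMLR}, 2021.
\bibitem{bolthausen} E.~Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model. \emph{Comm. Math. Phys.}, 2014.
\bibitem{braun} G.~Braun, M.~Imaizumi. Neuron block dynamics for XOR classification with zero-margin. arXiv:2602.00172.
\bibitem{chen} Y.~Chen, Y.~Chi, J.~Fan, C.~Ma. Gradient descent with random initialization: fast global convergence for nonconvex phase retrieval. \emph{Math. Program.}, 2019.
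\bibitem{chizat} L.~Chizat, F.~Bach. Implicit bias of gradient descent for wide two-layer neural networks trained with the logistic loss. \emph{COLT}, 2020.
\bibitem{dandi} Y.~Dandi, E.~Troiani, L.~Arnaboldi, L.~Pesce, L.~Zdeborov\'a, F.~Krzakala. The benefits of reusing batches for gradient descent in two-layer networks. arXiv:2402.03220.
\bibitem{glasgow} M.~Glasgow. SGD finds then tunes features in two-layer neural networks with near-optimal sample complexity: a case study in the XOR problem. arXiv:2309.15111.
\bibitem{kesten} H.~Kesten. A sharper form of the Doeblin--L\'evy--Kolmogorov--Rogozin inequality for concentration functions. \emph{Math. Scand.}, 1969.
\bibitem{kou} Y.~Kou, Z.~Chen, Q.~Gu, S.~Kakade. Matching the statistical query lower bound for $k$-sparse parity problems with sign stochastic gradient descent. arXiv:2404.12376.
\bibitem{kovacevic} F.~Kova\v cevi\'c, H.~C.~Ji, D.~Wu, M.~Soltanolkotabi, M.~Mondelli. Full-batch gradient descent outperforms one-pass SGD: sample complexity separation in single-index learning. arXiv:2602.02431.
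\bibitem{labonte} T.~LaBonte, V.~Muthukumar. SGD provably prioritizes a shortcut spurious feature in the XOR model. arXiv:2606.30444.
\bibitem{lee} J.~D.~Lee, K.~Oko, T.~Suzuki, D.~Wu. Neural network learns low-dimensional polynomials with SGD near the information-theoretic limit. arXiv:2406.01581.
\bibitem{liarora} Z.~Li, S.~Arora. An exponential learning rate schedule for deep learning. \emph{ICLR}, 2020.
\bibitem{maennel} H.~Maennel, O.~Bousquet, S.~Gelly. Gradient descent quantizes ReLU network features. arXiv:1803.08367.
\bibitem{montanari} A.~Montanari, Z.~Wang. Phase transitions for feature learning in neural networks. arXiv:2602.01434.
\bibitem{petrov} V.~V.~Petrov. \emph{Sums of Independent Random Variables}. Springer, 1975.
\bibitem{suzuki} T.~Suzuki, D.~Wu, K.~Oko, A.~Nitanda. Feature learning via mean-field Langevin dynamics: classifying sparse parities and beyond. \emph{NeurIPS}, 2023.
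\bibitem{telgarsky} M.~Telgarsky. Feature selection and low test error in shallow low-rotation ReLU networks. \emph{ICLR}, 2023.
\bibitem{vershynin} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{wei} C.~Wei, J.~D.~Lee, Q.~Liu, T.~Ma. Regularization matters: generalization and optimization of neural nets v.s.\ their induced kernel. \emph{NeurIPS}, 2019.
\end{thebibliography}

\appendix

\section{Notation and Organization}

The proof uses the constants
\[
\lambda,\qquad z_*=e^{-3/\lambda},\qquad1/\Lambda,\qquad\rho,\qquad\eta,\qquad\zeta,\qquad\kappa=K^{-1/4},\qquad1/A .
\]
Apart from $z_*$, each is taken small enough in terms of those before it, and $\eta$ is also small in terms of $\delta$. Then $d\to\infty$. Terms $O(\cdot)$ and $o(\cdot)$ may depend on these constants, but the exponent in $d^{\pm O(1)}$ never depends on $A$. Put
\[
T_0=\frac{\log(1/\theta)}{\tau\eta},\qquad T_1=\lceil\eta^{-2}\log d\rceil,\qquad T_2=\lfloor0.99\,T_0\rfloor .
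\]
Thus $2^{T_1}=d^{O(1)}$, $T_1\le T_0/1000$ and $T=\lceil1.02\,T_0\rceil$.

For a neuron with $a>0$ we use the notation of Section~\ref{sec:overview}, together with $G=G_t(w)$ and $Z=\xi\cdot\omega$. If $a<0$, we set $G=-G_t(w)$ and exchange the roles of $e_+$ and $e_-$. The reflection $x_2\mapsto-x_2$ maps one case to the other, so we write all single-neuron arguments for $a>0$. A prime on a variable denotes its value at the next step. The update \eqref{eq:sgd} becomes
\begin{equation}\label{eq:norm}
\alpha'=\alpha/\beta,\qquad\omega'=\beta\tilde\omega,\qquad\tilde\omega=(1-2\eta\lambda_t)\omega+\eta G,\qquad\beta^{-1}=1-\eta\lambda_t+\eta\,\omega\cdot G .
\end{equation}
A quantity is \emph{predictable} at time $t$ if it is determined by the training set, the initialization and $B_0,\dots,B_{t-1}$. Let $\hat G$ be the mean of $G$ given these, let $D=G-\hat G$, and let $\bar G=\E[y\sigma'(\omega\cdot x)x]$. The \emph{linearized neuron} starts from $(w_0,a_0)/\theta$ and follows \eqref{eq:sgd} on the same minibatches, with $g$ replaced by $1$.

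Appendix~\ref{app:aux} collects auxiliary lemmas. Appendices~\ref{app:one} and~\ref{app:two} treat the two phases, Appendix~\ref{app:main} proves the theorem, and Appendix~\ref{app:lower} proves the lower bound.

\section{Auxiliary Lemmas}\label{app:aux}

Besides the usual concentration inequalities, we use the following known results.
\begin{itemize}
\item \emph{Berry--Esseen.} The distribution functions of $w\cdot x$ and $\mathcal N(0,\|w\|^2)$ differ by at most $C\|w\|_\infty/\|w\|$.
\item \emph{Esseen's lemma} \cite[Ch.~V, Lemma~1]{petrov}. Let $X_1,\dots,X_N$ be i.i.d.\ with mean $0$ and variance $1$, and let $\epsilon=\E|X_1|^3/\sqrt N$. For $|u|\le1/(4\epsilon)$, we have $|\E e^{\mathrm iu\sum_k X_k/\sqrt N}-e^{-u^2/2}|\le16\epsilon|u|^3e^{-u^2/3}$.
\item \emph{Kesten's inequality} \cite{kesten}. If $X_1,\dots,X_N$ are i.i.d.\ integers with $\max_j\P(X_1=j)\le\epsilon\le1/2$, then $\max_j\P(\sum_kX_k=j)\le C\epsilon/\sqrt N$.
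\item \emph{Singular values} \cite[Theorem~4.6.1]{vershynin}. With probability at least $1-2e^{-k}$, all singular values of an $N\times k$ matrix of independent uniform signs, $k\le N$, are $\sqrt N\pm C\sqrt k$.
\item \emph{VC inequality} \cite[Theorem~8.3.23]{vershynin}. For a class of sets of VC dimension $k\geq 1$, we have $\E\sup_H|\hP(H)-\P(H)|\le C\sqrt{k/n}$.
\end{itemize}

\subsection{The Training Set and the Minibatches}

\begin{lemma}\label{lem:data}
With probability $1-o(1)$ the following hold.
\begin{enumerate}
\item[(E1)] $\hE(e\cdot x)^2\le2$ for every unit vector $e$.
\item[(E2)] $|\hP(H)-\P(H)|\le C\kappa^2$ for every intersection $H$ of at most three open or closed halfspaces.
\item[(E3)] $\|\hE[\one_Hx]-\E[\one_Hx]\|\le C\kappa$ for every intersection $H$ of at most two halfspaces.
\item[(E4)] For every $i$,
\[
\max_{l\ne i}|\xi^{(i)}\cdot\xi^{(l)}|\le\sqrt d\log d,\qquad\frac1n\sum_{l\ne i}|\xi^{(i)}\cdot\xi^{(l)}|^3\le Cd^{3/2},\qquad\max_j\hP(x\cdot x^{(i)}=j)\le\frac2{\sqrt d}.
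\]
\end{enumerate}
\end{lemma}
\begin{proof}
The singular value bound gives (E1). The class in (E2) has VC dimension at most $Cd$, so the VC and bounded differences inequalities apply. For (E3), fix a unit $e$ and write $\sigma(\pm e\cdot x)=\int_0^\infty\one(\pm e\cdot x>r)\,dr$. The range $r\le1/\kappa$ contributes at most $C\kappa$ by (E2). The rest contributes at most $C\kappa$ by (E1) and Chebyshev's inequality.

For (E4), condition on $x^{(i)}$. The first bound follows from Hoeffding's inequality. The variables $|\xi^{(i)}\cdot\xi^{(l)}|^3d^{-3/2}$ are independent with bounded fourth moments, so the second fails with probability $O(n^{-2})$. The third follows from Chernoff's bound, since $\P(x\cdot x^{(i)}=j)\le d^{-1/2}$. Take a union bound over $i$.
\end{proof}

Each cluster is cut out of the cube by one halfspace. Hence (E3) gives $\|\hat G-\bar G\|\le C\kappa$ for a linearized neuron. If $w\ne0$, then $\P(w\cdot x=0)\le1/2$, so
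\begin{equation}\label{eq:active}
\P(w\cdot x>0)\ge1/4\qquad\text{and}\qquad\hP(w\cdot x>0)\ge1/5 .
\end{equation}

\begin{lemma}\label{lem:noise}
Assume (E1). Fix a time, a true or linearized neuron, and a predictable unit vector $e$. Let $g_x\in[0,2]$ be the weight of $x$ in the gradient, that is, $g(yf_t(x))$ or $1$. With conditional probability at least $1-Ce^{-cd^{1/10}}$,
\[
|e\cdot D|\le d^{-2/5},\qquad\|D\|^2=\hE[g_x^2\sigma'(w\cdot x)]\pm Cd^{-2/5}.
\]
Moreover $\|\hat G\|\le(2\hE g_x^2)^{1/2}\le2\sqrt2$.
\end{lemma}
\begin{proof}
The bound on $\hat G$ is Cauchy--Schwarz with (E1). Write $D=\sum_{k\le d}U_k$, where the $U_k$ are i.i.d.\ and centered, $\|U_k\|\le4/\sqrt d$, and $\|\mathrm{Cov}(U_k)\|\le8/d^2$. Bernstein's inequality bounds $e\cdot D$. The partial sums $S_k$ satisfy
\[
\|S_k\|^2=\sum_{j\le k}\|U_j\|^2+2\sum_{j\le k}S_{j-1}\cdot U_j .
\]
The first sum is at most $16$. At $k=d$, Hoeffding's inequality puts it within $d^{-2/5}$ of its mean $\hE[g_x^2\sigma'(w\cdot x)]-\|\hat G\|^2/d$. The second sum is a martingale. Stopped when $\|S_k\|>5$, it has increments at most $C/\sqrt d$ and total conditional variance at most $C/d$. By Freedman's inequality it stays within $d^{-2/5}$ of zero with the stated probability, and then it is never stopped.
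\end{proof}

We apply Lemma~\ref{lem:noise} to polynomially many neurons, times and predictable directions, including the coordinate directions and $e_\pm,\omega,\off$. The \emph{typical event} is that all these applications succeed, that (E1)--(E4) hold, and that $\|\omega_0\|_\infty\le d^{-2/5}$ for every neuron. It has probability $1-o(1)$. All pathwise statements below are made on this event. In particular $\|G\|\le C$ throughout.

\begin{lemma}\label{lem:mass}
For $t\le T$, every true or linearized neuron keeps the sign of $a$ and has $\|\omega\|\le1$ and $\beta=1\pm C\eta$. In the true network, $M_t:=\frac1p\sum_j\alpha_j^2\le2/\lambda$.
\end{lemma}
\begin{proof}
If $\|\omega\|\le1$, then $\beta=1\pm C\eta$, so the sign is kept. Expanding \eqref{eq:sgd} for $t<T$ gives
\[
\frac{\|w'\|^2-\alpha'^2}{\alpha^2}\le(1-2\eta\lambda)^2-(1-\eta\lambda)^2-2\eta^2\lambda\,\omega\cdot G+\eta^2\|G\|^2\le-2\eta\lambda+C\eta^2<0 .
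\]
Next, $\frac1p\sum_ja_jw_j\cdot G_t(w_j)$ is the minibatch average of $yf\,g(yf)\le1$. Hence $M'\le((1-\eta\lambda)^2+C\eta^2)M+2\eta\le(1-\eta\lambda)M+2\eta$. Both claims follow by induction.
\end{proof}

\subsection{Population Gradients}

\begin{definition}
The vector $\omega$ is \emph{spread} if its coordinates with $k\ge3$ and $|\omega_k|\le3d^{-1/10}$ form a vector of norm at least $\eta/3$.
\end{definition}

\begin{lemma}\label{lem:pop}
Let $P(r)=\P(-\sqrt2|r|<Z\le\sqrt2|r|)$ and $h=\max(|z|,|v|)$.
\begin{enumerate}
\item[(P1)] $e_+\cdot\bar G=\tau\sign(z)P(z)$ and $e_-\cdot\bar G=-\tau\sign(v)P(v)$.
\item[(P2)] $-\tau|v|\le\omega\cdot\bar G\le\tau|z|$ and $\off\cdot\bar G\le0$.
\item[(P3)] Uniformly over spread $\omega$ and $k\ge3$,
\[
\eta\tau P(v)\le1.2|v|+o(1),\qquad\|\bar G_\perp\|\le C\sqrt{h/\eta}+o(1),\qquad|\bar G_k|\le Ch|\omega_k|/\eta^2+o(1).
\]
\end{enumerate}
\end{lemma}
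\begin{proof}
Conditioning on $y$ and $s$ gives (P1), and also
\begin{align*}
2\,\omega\cdot\bar G&=\E\sigma(\sqrt2sz+Z)-\E\sigma(\sqrt2sv+Z),\\
2\,\off\cdot\bar G&=\E[Z\one(\sqrt2sz+Z>0)]-\E\sigma(\sqrt2sv+Z).
\end{align*}
Now (P2) follows from $Z\one(\cdot)\le\sigma(Z)$ and $\E_s\sigma(bs+r)=\sigma(r)+\frac12\sigma(|b|-|r|)$.

The same conditioning gives $\bar G_\perp=\E[\chi(Z)\xi]$, where
\[
\chi(r)=\tfrac12\P_s(\sqrt2sz+r>0)-\tfrac12\P_s(\sqrt2sv+r>0).
\]
This step function has at most four jumps, is bounded by $1$, and vanishes for $|r|>\sqrt2h$. If $\omega$ is spread, Berry--Esseen lets us replace the contribution of the small coordinates to $Z$ by an independent Gaussian of standard deviation at least $\eta/3$. This changes the distribution function by $o(1)$. Therefore $\P(Z\in I)\le1.2|I|/\eta+o(1)$ for each interval $I$. This gives the first bound in (P3), since $2\sqrt2\tau=1$, and the second by Cauchy--Schwarz.

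Finally, $2\bar G_k=\E[\chi(Z_{-k}+\omega_k)-\chi(Z_{-k}-\omega_k)]$, where $Z_{-k}=Z-\omega_k\xi_k$. Make the same replacement in $Z_{-k}$, now with standard deviation at least $\eta/4$. The convolution of $\chi$ with this Gaussian is $Ch/\eta^2$-Lipschitz, which gives the last bound.
\end{proof}

\section{Phase 1}\label{app:one}

\begin{lemma}[Output of Phase 1: formal]\label{lem:phase1}
Fix $R\ge0$, and condition the initialization of a neuron on $a_0>0$ and $\sqrt d\,z_0>R$. With probability at least
\[
1-\E\min\Big(1,\frac{C\sqrt\eta}{\sqrt d\,z_0}\Big)-o(1),
\]
there are times $t_1<t_2\le T_1$ such that $z_t>0$ on $[t_1,t_2]$ and $\alpha_{t_2}\ge\alpha_{t_1}/\rho$.
\end{lemma}

The conditioning event has probability bounded away from zero, so events of probability $o(1)$ remain so. Until Lemma~\ref{lem:couple}, all quantities refer to the linearized neuron. Let $t_1$ be the first time at which $|z_t|\ge\zeta$.

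\subsection{Controlling the Other Coordinates}

\begin{lemma}\label{lem:control}
The vector $\omega_t$ is spread for all $t\le T_1$. For $t\le\min(t_1,T_1)$ we have $|v|,\|\omega_\perp\|_\infty\le C\kappa/\lambda$. For $t<\min(t_1,T_1)$ we have $\beta\ge1$.
\end{lemma}
\begin{proof}
The initial vector is spread. Suppose $\omega$ is spread, so that $\omega\ne0$. Write $\tilde\omega=m+\eta D$, where $m$ is predictable and $\|m\|\le2$. The set $J=\{k\ge3:|m_k|\le d^{-1/10}\}$ omits $O(d^{1/5})$ coordinates. Lemma~\ref{lem:noise} and \eqref{eq:active} give
\[
\|D\|_\infty\le d^{-2/5},\qquad m_J\cdot D=o(1),\qquad\|D_J\|^2=\|D\|^2-o(1)\ge1/5-o(1).
\]
Thus $\|\tilde\omega_J\|^2\ge\eta^2/5-o(1)$ and $\|\tilde\omega_J\|_\infty\le2d^{-1/10}$. Since $\beta=1\pm C\eta$, the vector $\omega'$ is spread.

Now suppose $|z|,|v|\le\zeta$. By (P2), $|\omega\cdot G|\le\tau\zeta+C\kappa\le\lambda/4$. Hence $\beta\ge1$ and $\beta(1-2\eta\lambda)\le1-\eta\lambda/2$. By (P1) and (P3), the term $\eta\,e_-\cdot\bar G$ has sign opposite to $v$ and size at most $1.2|v|+o(1)$. Therefore, for $k\ge3$,
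\[
|v'|\le(1-\eta\lambda/2)|v|+C\eta\kappa,\qquad|\omega_k'|\le(1-\eta\lambda/2+C\zeta/\eta)|\omega_k|+C\eta\kappa .
\]
Both recursions contract by a factor at most $1-\eta\lambda/4$. Induction gives the bound $C\kappa/\lambda\le\zeta$.
\end{proof}

\subsection{There Are Enough Undecided Samples}

\begin{lemma}\label{lem:band}
There is an absolute constant $c_0\in(0,1)$ such that the following holds. Condition on a training set satisfying (E1)--(E4) and on the past. Suppose that $\omega=\omega_t$ is spread, $\|\omega\|\le1$, and $|z|,|v|,\|\omega_\perp\|_\infty\le\zeta$. With probability $1-O(d^{-1/3})$ over $B_t$,
\[
\hP(y=1,\ |\xi\cdot\tilde\omega|\le h)\ge c_0h\qquad\text{for all }h\in[\eta^{3/4}d^{-1/2},\zeta].
\]
\end{lemma}
\begin{proof}
By monotonicity it suffices to treat $O(\log d)$ values of $h$ in geometric progression. Fix one. Put
\[
V_l=y_l\sigma'(\omega\cdot x^{(l)})\xi^{(l)},\qquad W_i=\xi^{(i)}\cdot\tilde\omega,\qquad m=(1-2\eta\lambda)\omega_\perp+\eta\hat G_\perp .
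\]
By (P3) and (E3), $\|\hat G_\perp\|\le\zeta^{1/3}$. Thus $\|m\|\le2$ and $\|m\|_\infty\le\zeta^{1/3}$.

Let $\psi(r)=(1-r^2)(\sin(C_0r)/(C_0r))^6$, with the absolute constant $C_0$ large enough that $\int\psi>0$. Then $\psi\le\one_{[-1,1]}$, the function $(1+|r|)\psi(r)$ is integrable, and the Fourier transform $\hat\psi$ is bounded with compact support. Define
\[
Y_i=\one(i\notin B_t)\,\psi(W_i/h),\qquad Y=\frac1n\sum_{i:\,y_i=1}Y_i .
\]
The empirical probability in the lemma is at least $Y$. We will prove
\begin{equation}\label{eq:moments}
\E Y\ge ch,\qquad\mathrm{Var}\,Y=O(h^2d^{-1/2}\log d).
\end{equation}
Chebyshev's inequality and a union bound over $h$ then finish the proof.

\emph{Step 1: a local limit theorem.} Let $J\subset[n]$ have one or two elements, and condition on the event $\mathcal E_J$ that $B_t$ avoids $J$. The indices $l_1,\dots,l_d$ of the minibatch are then i.i.d.\ uniform on $[n]\setminus J$. For a unit vector $u\in\mathbb R^J$, put $e=d^{-1/2}\sum_{i\in J}u_i\xi^{(i)}$. Then
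\[
\sum_{i\in J}u_iW_i=\text{constant}+\frac\eta{\sqrt d}\sum_{k=1}^de\cdot V_{l_k}.
\]
By (E4), $\|e\|=1+o(1)$ and $\E|e\cdot V_{l_k}|^3\le C$. Also $\|e\|_\infty\le2/\sqrt d$, so Berry--Esseen gives $\P(|e\cdot x|<0.1)\le0.09$. By \eqref{eq:active} and (E2),
\[
\hP(\omega\cdot x>0,\ |e\cdot x|\ge0.1)\ge0.15 .
\]
Thus $\E(e\cdot V_{l_k})^2\ge10^{-3}$, while $|\E\,e\cdot V_{l_k}|\le\zeta^{1/3}+o(1)$. It follows that the covariance matrix of $(W_i)_{i\in J}$ has its eigenvalues in $[c\eta^2,C\eta^2]$.

Let $\phi_J$ be the Gaussian density with the same mean and covariance. By Esseen's lemma in each direction $u$, the two characteristic functions differ at $\vartheta\in\mathbb R^J$ by at most
\[
Cd^{-1/2}\|\eta\vartheta\|^3e^{-c\|\eta\vartheta\|^2},\qquad\text{provided }\|\eta\vartheta\|\le c\sqrt d .
\]
On the support of $\prod_i\hat\psi(h\vartheta_i)$ we have $\|\eta\vartheta\|\le C\eta/h\le C\eta^{1/4}\sqrt d$, so this bound applies there. Fourier inversion gives
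\begin{equation}\label{eq:llt}
\E\Big[\prod_{i\in J}\psi(W_i/h)\,\Big|\,\mathcal E_J\Big]=\int\prod_{i\in J}\psi(r_i/h)\,\phi_J(r)\,dr+O(h^{|J|}d^{-1/2}).
\end{equation}
The same argument applied to $\psi^2$ gives $\E Y_i^2=O(h)$.

\emph{Step 2: the mean.} Write $\phi_i=\phi_{\{i\}}$. This density is $C/\eta^2$-Lipschitz, so
\[
\int\psi(r/h)\phi_i(r)\,dr=h\phi_i(0)\int\psi\pm Ch^2/\eta^2 .
\]
Removing the term $l=i$ changes the average of $\xi^{(i)}\cdot V_l$ by at most $Cd/n\le1$. Hence $\phi_i$ has mean $\xi^{(i)}\cdot m\pm\eta$, and $\phi_i(0)\ge c/\eta$ whenever $|\xi^{(i)}\cdot m|\le\eta$.

We have $\P(|\xi\cdot m|\le\eta)\ge c\eta$. If $\|m\|\le\eta/2$, this is Chebyshev's inequality. Otherwise it follows from Berry--Esseen, whose error is at most $C\zeta^{1/3}/\eta$. By (E2), at least $c\eta n$ indices satisfy $y_i=1$ and $|\xi^{(i)}\cdot m|\le\eta$. Since $\P(\mathcal E_{\{i\}})=(1-1/n)^d\ge1/2$ and $h\le\zeta$, we get $\E Y\ge ch$.

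\emph{Step 3: the variance.} Let $i\ne j$ and $\epsilon=d^{-1/2}\log d$. By (E4), conditioning on $\mathcal E_{\{i,j\}}$ in place of $\mathcal E_{\{i\}}$ changes the mean and variance of $W_i$ by $O(\epsilon)$. Let $\Sigma$ be the covariance of $V_l$ for $l$ uniform on $[n]$, so that $\|\Sigma\|\le2$. Removing $l=i,j$ changes the average of $(\xi^{(i)}\cdot V_l)(\xi^{(j)}\cdot V_l)$ by $O(\sqrt d\log d)$. It changes the average of each factor, which is $O(\sqrt d)$, by $O(1)$. Therefore
\[
\mathrm{Cov}(W_i,W_j\mid\mathcal E_{\{i,j\}})=\eta^2\Sigma_{ij}+O(\epsilon),\qquad\Sigma_{ij}:=\xi^{(i)}\cdot\Sigma\xi^{(j)}/d .
\]
When its covariance has eigenvalues in $[c\eta^2,C\eta^2]$, a Gaussian density is uniformly Lipschitz in its mean and covariance. Thus $\sup|\phi_{\{i,j\}}-\phi_i\otimes\phi_j|=O(|\Sigma_{ij}|+\epsilon)$. Also $\P(\mathcal E_{\{i,j\}})=\P(\mathcal E_{\{i\}})\P(\mathcal E_{\{j\}})+O(1/d)$. By \eqref{eq:llt},
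\[
\mathrm{Cov}(Y_i,Y_j)=O\big(h^2(|\Sigma_{ij}|+\epsilon)\big).
\]
By (E1), $\frac1n\sum_j|\Sigma_{ij}|\le\sqrt2\|\Sigma\xi^{(i)}\|/d\le C/\sqrt d$. The diagonal terms contribute $O(h/n)=O(h^2d^{-1/2})$ to the variance. This proves \eqref{eq:moments}.
\end{proof}

\subsection{The Signs Stay Hidden}

For an index $i$ with $y_i=1$, let
\[
\pi_{i,t}=\tfrac12\sum_{s=\pm1}\sigma'\big(w_t\cdot(\sqrt2se_++\xi^{(i)})\big).
\]
The index is \emph{undecided} at time $t$ if $\pi_{i,t}=1/2$. Let $nb_t$ be the number of such indices. Let $Q_t$ be the set of indices that, at some time $r<t$, were undecided and belonged to $B_r$. Put
\[
N_t=\frac1n\sum_{i\notin Q_t,\ y_i=1}\pi_{i,t}s_i .
\]
If $z_t>0$, an undecided sample is active exactly when $s_i=1$. Hence $s_i\sigma'(w_t\cdot x^{(i)})=\pi_{i,t}s_i+\frac12\one(\pi_{i,t}=\frac12)$ for all $i$ with $y_i=1$, and
\begin{equation}\label{eq:drift}
e_+\cdot\hat G\ge b_t/\sqrt2-\sqrt2|N_t|-\sqrt2|Q_t|/n .
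\end{equation}

\begin{lemma}\label{lem:signs}
For every $t$, we have $\E[\,|N_t|\mid\omega_0]\le(t+3)(1+\kappa)^t/\sqrt n$. The expectation is over the training set and the minibatches, with no conditioning on the typical event.
\end{lemma}
\begin{proof}
Condition for now on $\omega_0$, on all minibatch indices, on all $y_i$ and $\xi^{(i)}$, and on the signs $s_i$ with $y_i=-1$. The remaining signs are independent and uniform.

Let $k_{i,r}$ be the multiplicity of $i$ in $B_r$. Define a partition $\mathcal P_t$ of $\{i:y_i=1\}\setminus Q_t$ as follows. Two indices share a cell if, for every $r<t$, they have the same $k_{i,r}$, and also the same $\pi_{i,r}\in\{0,1\}$ whenever $k_{i,r}>0$. Write $s(I)=\sum_{i\in I}s_i$. Let $\mathcal F_t$ record, in addition to the variables already fixed, $Q_t$, $\mathcal P_t$, the signs in $Q_t$, and the sums $s(I)$ for $I\in\mathcal P_t$, together with the same data for earlier times.

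We claim that, given $\mathcal F_t$, the signs in each cell are uniform subject to their sum. The neuron at time $r$, together with $Q_r$ and $\mathcal P_r$, determines $Q_{r+1}$ and $\mathcal P_{r+1}$. On a cell of $\mathcal P_{r+1}$, multiplicity times activation at time $r$ is constant and does not depend on the signs. So the gradient at time $r$ depends on the signs only through those in $Q_{r+1}$ and the sums over cells of $\mathcal P_{r+1}$. Every cell of an earlier partition is a union of cells of $\mathcal P_t$ and elements of $Q_t$. By induction on $r$, permuting signs within cells of $\mathcal P_t$ therefore changes neither the trajectory up to time $t$ nor the recorded data. This proves the claim, and shows that $w_t$ and $\mathcal P_{t+1}$ are $\mathcal F_t$-measurable.

Let $J$ be an $\mathcal F_t$-measurable subset of a cell $I$. By the formulas for sampling without replacement, $s(J)$ has conditional mean $s(I)|J|/|I|$ and conditional variance at most $|J|$. Put $\Psi_t=\sum_{I\in\mathcal P_t}|s(I)|$. For any $\mathcal F_t$-measurable family of disjoint such sets $J$,
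\begin{equation}\label{eq:refine}
\E\Big[\sum_J|s(J)|\,\Big|\,\mathcal F_t\Big]\le\Psi_t+\sum_J\sqrt{|J|}.
\end{equation}

Now average over everything except $\omega_0$. For a pattern $k=(k_0,\dots,k_{t-1})$ of multiplicities, let $n_k$ be the number of indices with that pattern. At most $2^{|\mathrm{supp}\,k|}$ cells have pattern $k$, and $\E n_k\le n\prod_r(d/n)^{k_r}$. Recall that $d/n=\kappa^4$. By the Cauchy--Schwarz and Jensen inequalities,
\[
\E\sum_{I\in\mathcal P_t}\sqrt{|I|}\le\sum_k\sqrt{2^{|\mathrm{supp}\,k|}\,\E n_k}\le\sqrt n\Big(1+\sqrt2\sum_{j\ge1}\kappa^{2j}\Big)^t\le\sqrt n(1+\kappa)^t .
\]
We have $\E\Psi_0\le\sqrt n$. Applying \eqref{eq:refine} to the successive partitions gives $\E\Psi_t\le(t+1)\sqrt n(1+\kappa)^t$. Finally, apply \eqref{eq:refine} to the two subsets of each cell on which $\pi_{i,t}$ equals $1/2$ or $1$. Their sums bound $n|N_t|$, and the lemma follows.
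\end{proof}

\subsection{Escape from the Saddle}

\begin{lemma}\label{lem:escape}
With the probability stated in Lemma~\ref{lem:phase1}, there is a time $t_2\in(t_1,T_1]$ such that the linearized neuron has $z_t\ge\zeta$ on $[t_1,t_2]$ and $\alpha_{t_2}\ge2\alpha_{t_1}/\rho$.
\end{lemma}
\begin{proof}
Initializations with $z_0<\sqrt{\eta/d}$ are covered by the stated failure probability, so assume $z_0\ge\sqrt{\eta/d}$. Put
\[
\Gamma=1+c_0\eta/2,\qquad U_t=\eta\sum_{r<t}b_r,\qquad X_t=z_0+U_t .
\]

\emph{Step 1: the errors.} Given the past, the number of undecided draws in $B_r$ is binomial with mean $db_r$. With probability $1-o(1)$ it is at most $2db_r+\log^2d$ for all $r\le T_1$. In that case
\begin{equation}\label{eq:Q}
\sqrt2\,\eta|Q_t|/n\le3\kappa^4U_t+\eta d^{-0.9}\qquad(t\le T_1).
\end{equation}
Define
\[
\mathrm{Err}_t=\eta\sum_{r<t}\big(\sqrt2|N_r|+d^{-0.9}\big)+\eta\Big|\sum_{r<t}e_+\cdot D_r\Big| .
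\]
The $e_+\cdot D_r$ are martingale differences of conditional variance at most $2/d$. Summation by parts and Doob's inequality give
\[
\E\sup_{t\le T_1}\Gamma^{-t}\Big|\sum_{r<t}e_+\cdot D_r\Big|\le2\,\E\sup_{t\le T_1}\Big|\sum_{r<t}\Gamma^{-r}e_+\cdot D_r\Big|\le\frac C{\sqrt{\eta d}},
\]
conditionally on $\omega_0$. By Lemma~\ref{lem:signs}, $\sum_r\Gamma^{-r}\E[|N_r|\mid\omega_0]\le C\kappa^2/(\eta^2\sqrt d)$. Thus $\E[\sup_t\Gamma^{-t}\mathrm{Err}_t\mid\omega_0]\le C\sqrt{\eta/d}$. By Markov's inequality, except with conditional probability $C\sqrt\eta/(\sqrt d\,z_0)$,
\begin{equation}\label{eq:err}
\mathrm{Err}_t\le z_0\Gamma^t/100\qquad(t\le T_1).
\end{equation}
By Lemmas~\ref{lem:control} and~\ref{lem:band}, except with probability $o(1)$, the conclusion of Lemma~\ref{lem:band} holds at every step before $\min(t_1,T_1)$. Assume this, \eqref{eq:Q} and \eqref{eq:err}.

\emph{Step 2: reaching $\zeta$.} We show by induction on $t\le\min(t_1,T_1)$ that
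\[
z_t\ge X_t/2\qquad\text{and}\qquad X_t\ge z_0\Gamma^{t-1}.
\]
This is clear at $t=0$. Suppose it holds before $t$. For $1\le r<t$ we have $z_0/2\le z_r<\zeta$, so we may use Lemma~\ref{lem:band} at step $r-1$ with $h=z_r$. Since $\beta<\sqrt2$, the samples counted there are undecided at time $r$. Hence $b_r\ge c_0z_r\ge c_0X_r/2$. This gives $X_{r+1}\ge\Gamma X_r$, and so $X_t\ge z_0\Gamma^{t-1}$. It also gives
\[
\eta\sum_{r<t}z_r\le\eta z_0+U_t/c_0,\qquad\sum_{r<t}U_r\le2U_t/(c_0\eta).
\]
We have $z_{r+1}/\beta_r=(1-2\eta\lambda)z_r+\eta\,e_+\cdot G$ at step $r$, with $\beta_r\ge1$. Sum these identities, using that $z_1,\dots,z_{t-1}$ are positive. By \eqref{eq:drift}, \eqref{eq:Q} and \eqref{eq:err},
\[
\frac{z_t}{\beta_{t-1}}\ge z_0+\frac{U_t}{\sqrt2}-2\eta\lambda\sum_{r<t}z_r-3\kappa^4\sum_{r<t}U_r-\mathrm{Err}_t\ge0.6X_t-\frac{X_t}{50}\ge\frac{X_t}2 .
\]
Here we used $\lambda\le c_0/40$ and the smallness of $\kappa$. This completes the induction. Since $z_t\le1$, we conclude that $t_1\le C\eta^{-1}\log d$ and $z_{t_1}\ge\zeta$.

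\emph{Step 3: growth.} Let $k$ be the least integer with $\zeta(1+\eta/5)^k\ge2/\rho$, and put $t_2=t_1+k\le T_1$. The number $k$ does not depend on $\kappa$. By (P3), $\|\omega_\perp'\|_\infty\le(C/\eta)\|\omega_\perp\|_\infty+\kappa$. Together with Lemma~\ref{lem:control}, this gives $\|\omega_\perp\|_\infty\le\sqrt\kappa$ on $[t_1,t_2]$. Also $\eta/3\le\|\omega_\perp\|\le1$. If $\zeta\le z\le1$, then (P1) and Berry--Esseen give
\[
e_+\cdot G\ge0.8\,\tau z-C\sqrt\kappa/\eta\ge z/4 .
\]
Thus $\alpha'z'\ge(1+\eta/5)\alpha z$. If $z\le1/2$, then (P2) gives $\alpha'\le(1+\eta/5)\alpha$, so $z'\ge z$. If $z>1/2$, then $z'\ge z-C\eta\ge\zeta$. Hence $z_t\ge\zeta$ on $[t_1,t_2]$, and
\[
\alpha_{t_2}\ge\alpha_{t_2}z_{t_2}\ge\zeta(1+\eta/5)^k\alpha_{t_1}\ge2\alpha_{t_1}/\rho .\qedhere
\]
\end{proof}

\subsection{Returning to the True Dynamics}

\begin{lemma}\label{lem:ties}
With probability $1-o(1)$, the linearized neuron satisfies $|w_t\cdot x^{(i)}|>\theta$ for all $t\le T_1$ and $i\in B_t$.
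\end{lemma}
\begin{proof}
It suffices to treat $\omega_0$ uniform on the sphere.

\emph{Step 1: there are few near-ties.} Let $\nu_t$ count the draws $i$ in $B_t$ with $|w_t\cdot x^{(i)}|\le\epsilon:=2^{-T_1}d^{-2}$. Condition on a training set satisfying (E1)--(E4) and on the past at a time $t<T_1$. Suppose that $w_t\ne0$ and $\alpha_t\ge2^{-T_1}$. For each $i$,
\[
w_{t+1}\cdot x^{(i)}=(1-2\eta\lambda)w_t\cdot x^{(i)}+\frac{\eta\alpha_t}dS,\qquad S=\sum_{l\in B_t}\sigma'(w_t\cdot x^{(l)})\,y_l\,x^{(l)}\cdot x^{(i)} .
\]
At most one value of the integer $S$ makes $|w_{t+1}\cdot x^{(i)}|\le\epsilon$. By \eqref{eq:active}, at least $d/10$ draws are active, except with probability $e^{-cd}$. Given which draws are active, their terms in $S$ are i.i.d., with atoms at most $20/\sqrt d$ by (E4) and \eqref{eq:active}. Kesten's inequality gives $\max_j\P(S=j)\le C/d$. Since $B_{t+1}$ is independent of $w_{t+1}$, the conditional mean of $\nu_{t+1}$ is at most $C$.

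Set $\nu_{t+1}$ to zero when the two suppositions fail, which does not happen on the typical event. Successive conditioning shows that the product of $2\nu_t+1$ over odd $t\le T_1$ has mean at most $C^{T_1}$. The same holds for even $t\ge2$, and $\nu_0\le d$. By Markov's inequality, with probability $1-o(1)$,
\begin{equation}\label{eq:branch}
\prod_{t\le T_1}(2\nu_t+1)\le d^{O(1)}.
\end{equation}

\emph{Step 2: counting linear pieces.} Now fix the training set and the minibatches. Call $\omega_0$ \emph{good} if its trajectory satisfies \eqref{eq:branch}, with the original counts $\nu_t$, and has $\|G\|\le C$ at every step up to $T_1$. Each step multiplies $(w,a)$ by the matrix
\begin{equation}\label{eq:matrix}
\begin{pmatrix}(1-2\eta\lambda)I&\eta G\\ \eta G^\top&1-\eta\lambda\end{pmatrix},
\end{equation}
which depends only on the activation pattern on the minibatch. For good $\omega_0$ its singular values lie in $[1/2,2]$. So, given the earlier patterns, each preactivation equals $F\cdot(\omega_0,1)$ for a vector $F$ with $2^{-T_1}\le\|F\|\le2^{T_1}\sqrt d$.

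Fix $k\le d$, and consider a circle obtained by rotating coordinates $k$ and $k+1$ (modulo $d$) of a unit vector. Cut it into $d^{O(1)}$ arcs of length at most $\epsilon2^{-T_1}/\sqrt d$. For $t=0,\dots,T_1$ in turn, cut each current arc at the zeros of the nonconstant preactivations on $B_t$. On such an arc the earlier patterns are fixed. Each preactivation therefore has the form $b_1+b_2\cos(\varphi-\varphi_0)$, and has at most two zeros if it is nonconstant. We ignore the finitely many endpoints.

Suppose a current arc contains a good point. Then each preactivation varies by at most $\epsilon$ on the arc, so only those counted by $\nu_t$ at that point can vanish on it. The arc thus has at most $2\nu_t+1$ children. Give each initial arc weight $1$, and divide the weight of each arc equally among its children. By \eqref{eq:branch}, a final arc containing a good point has weight at least $d^{-O(1)}$. There are therefore only $d^{O(1)}$ such arcs.

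\emph{Step 3: the measure of the exceptional set.} Suppose a good point has a preactivation with $|F\cdot(\omega_0,1)|\le\theta$. Since $\|F\|\ge2^{-T_1}\ge2\theta$, the first $d$ coordinates of $F$ have norm at least $2^{-T_1}/4$. So $|F_k|\ge2^{-T_1}/(4\sqrt d)$ for some $k\le d$. On a circle for this $k$ of radius at least $d^{-2}$, the amplitude $|b_2|$ is then at least $d^{-O(1)}$. The set of angles where $|b_1+b_2\cos(\varphi-\varphi_0)|\le\theta$ has measure at most $C\sqrt{\theta/|b_2|}$.

Sum this over the final arcs containing a good point and over their $(T_1+1)d$ preactivations. Then integrate over circles and sum over $k$. The probability that one of the $d$ circles through $\omega_0$ has radius below $d^{-2}$ is $O(d^{-2})$. So the good points that violate the lemma have measure at most $d^{O(1)}\sqrt\theta+O(d^{-2})$, which is $o(1)$ for large $A$.
\end{proof}

\begin{lemma}\label{lem:couple}
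On the event of Lemma~\ref{lem:ties}, for all $t\le T_1$, the true neuron divided by $\theta$ is within distance $\theta/d$ of the linearized neuron.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:mass}, every true neuron has $\|w\|\le\alpha\le2^{T_1}\theta$ up to time $T_1$. Hence $|g(yf_t(x))-1|\le|f_t(x)|\le d^{O(1)}\theta^2$ on the cube. While the two neurons have the same activation patterns, their matrices \eqref{eq:matrix} have norm at most $2$ and differ by at most $d^{O(1)}\theta^2$. Their distance is then at most $d^{O(1)}\theta^2\le\theta/d$. Their preactivations at the next step thus differ by less than $\theta$, and Lemma~\ref{lem:ties} shows that the patterns agree again.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:phase1}]
The linearized neuron has $\alpha_t\ge2^{-T_1}\ge\theta$. By Lemma~\ref{lem:couple}, the two neurons have the same $\omega_t$ up to $o(1)$, and the same ratios $\alpha_{t_2}/\alpha_{t_1}$ up to a factor $1+o(1)$. Apply Lemma~\ref{lem:escape}.
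\end{proof}

\section{Phase 2}\label{app:two}

From now on all quantities refer to the true network, and $t\le T+d^{1/10}$. Put $q=\|\off\|$, and define the reference scale
\[
\bar g_t=1\quad(t\le T),\qquad\bar g_{T+k}=\frac1{(1+\eta k)\log(e+\eta k)} .
\]
It satisfies $\bar g_t\ge d^{-0.15}$ and $\bar g_{t+1}\ge(1-2\eta)\bar g_t$.

\begin{definition}
A neuron is \emph{aligned} at time $t$ if $z_*\le|z|\le2$ and $q\le\rho\bar g_t$. Its cluster is $\sqrt2\sign(z)e_{\sign(a)}$. The network is \emph{regular} at time $t$ if there are numbers $g_\mu\le1$, one for each cluster, such that
\[
\bar g_t/\Lambda\le g_\mu\le\Lambda\bar g_t,\qquad g_\mu\ge z_*\ \text{ if }t<T,\qquad\hE\big(g(yf_t(x))-g_{\mu(x)}\big)^2\le\rho\bar g_t^2 .
\]
\end{definition}

\subsection{The Inductive Step}

\begin{lemma}[Phase 2 inductive step: formal]\label{lem:step}
Suppose the network is regular at time $t$. Then $\|G\|\le C\Lambda\bar g_t$ for every neuron. A neuron aligned with $\mu$ at time $t$ is aligned with $\mu$ at time $t+1$, and
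\begin{equation}\label{eq:rate}
\eta(1.99\,\tau g_\mu-4\lambda_t)\le\log\frac{\alpha'^2|z'|}{\alpha^2|z|}\le\frac{\eta g_\mu}{z_*}.
\end{equation}
\end{lemma}
\begin{proof}
Write $\bar g=\bar g_t$. The bound on $\|G\|$ follows from Lemma~\ref{lem:noise}, since $\bar g^2\ge d^{-0.3}$. Take an aligned neuron, say with $a>0$ and $z>0$, and let $G^\circ=\E[g_{\mu(x)}y\sigma'(\omega\cdot x)x]$. By regularity, (E1), (E3) and Lemma~\ref{lem:noise},
\[
|e\cdot(G-G^\circ)|\le\sqrt{2\rho}\,\bar g+C\Lambda\kappa\bar g+d^{-2/5}\le2\sqrt\rho\,\bar g
\]
for the unit vectors $e$ along $e_+$ and $\off$. By Chebyshev's inequality,
\[
e_+\cdot G^\circ=\tau\big(g_\mu\P(Z>-\sqrt2z)-g_{-\mu}\P(Z>\sqrt2z)\big)=\tau g_\mu\pm C\Lambda\bar g\rho^2/z_*^2 .
\]
Since $\E Z=0$, the two clusters with $y=1$ contribute at most
\[
\Lambda\bar g\,\E[|Z|\one(|Z|\ge\sqrt2z)]\le\Lambda\bar gq^2/z_*
\]
to $\off\cdot G^\circ$. Given $y=-1$, we have $\omega\cdot x=\off\cdot x=\sqrt2sv+Z$, a Rademacher sum of variance at least $q^2$. By Khintchine's inequality, the other two clusters contribute
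\[
-\E[\one(y=-1)g_{\mu(x)}\sigma(\off\cdot x)]\le-c\bar gq/\Lambda .
\]
Also $|\off\cdot G|\le C\rho\Lambda\bar g$. As $\rho$ is small in terms of $\Lambda$ and $z_*$, we obtain, with $\epsilon=10^{-3}$,
\begin{equation}\label{eq:three}
e_+\cdot G=(1\pm\epsilon)\tau g_\mu,\qquad\omega\cdot G=(1\pm\epsilon)\tau g_\mu z,\qquad\off\cdot G\le-c\bar gq/\Lambda .
\end{equation}

Since $\omega\cdot G>0$, we have $\beta(1-2\eta\lambda_t)\le1$. By \eqref{eq:norm} and \eqref{eq:three},
\[
q'^2\le q^2-c\eta\bar gq/\Lambda+C\eta^2\Lambda^2\bar g^2 .
\]
If $q\ge\rho\bar g/2$, the right side is at most $q^2(1-c\eta/(\Lambda\rho)+C\eta^2\Lambda^2/\rho^2)\le(1-2\eta)^2q^2$. If $q<\rho\bar g/2$, then $q'\le\frac34\rho\bar g$. In both cases $q'\le\rho\bar g_{t+1}$.

Next, \eqref{eq:three} gives
\[
\frac{\alpha'z'}{\alpha z}=1-2\eta\lambda_t+(1\pm\epsilon)\frac{\eta\tau g_\mu}z,\qquad\frac{\alpha'}\alpha=1-\eta\lambda_t+(1\pm\epsilon)\eta\tau g_\mu z .
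\]
If $z\ge3/2$, the first ratio is at most the second, so $z'\le z$. If $z\le2z_*$, the first is at least the second, because $g_\mu\ge10\lambda_tz_*$, so $z'\ge z$. In all cases $z'=z\pm C\eta$. Hence $z'\in[z_*,2]$. Finally, multiply the two ratios. Using $x-\epsilon|x|\le\log(1+x)\le x$ for $|x|\le\epsilon$, and $2\le z+1/z\le2+1/z_*$, we get \eqref{eq:rate}.
\end{proof}

\subsection{Only Aligned Neurons Grow}

\begin{lemma}\label{lem:small}
For $t\le T_2$ the network is regular with $g_\mu=1$. If a neuron has $\alpha_{t_2}\ge\alpha_{t_1}/\rho$ for some $t_1<t_2\le T_2$, then it is aligned at all times in $[t_2,T_2]$, with the same cluster.
\end{lemma}
\begin{proof}
We show by induction that $\alpha_t\le\theta e^{\tau\eta t}\le\theta^{0.01}$ for all neurons and all $t\le T_2$. This bound and (E1) give $\hE f_t^2\le2M_t^2=o(1)$. So the network is regular with $g_\mu=1$, and $\|\hat G-\bar G\|\le C\kappa$. By (P2),
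\begin{equation}\label{eq:small}
\omega\cdot G\le\tau|z|+C\kappa,\qquad\off\cdot G\le C\kappa q .
\end{equation}
Since $|z|\le1$ and $C\kappa\le\lambda$, we get $\alpha'\le(1+\tau\eta)\alpha$, which continues the induction.

Let $r=\alpha q$. By \eqref{eq:small}, $r'^2\le(1-2\eta\lambda)r^2+C\eta\kappa\alpha r+C\eta^2\alpha^2$. Thus $r'\le r$ if $r\ge\rho\alpha/2$, and $r'\le\rho\alpha$ otherwise. Let $t\le t_2$ be the first time after $t_1$ with $\alpha_t\ge\alpha_{t_1}/\rho$. Then $\alpha_t$ is the maximum of $\alpha$ on $[t_1,t]$, so
\[
r_t\le\max(r_{t_1},\rho\alpha_t)=\rho\alpha_t ,
\]
where we used $r_{t_1}\le\alpha_{t_1}$. Moreover $\alpha_t>\alpha_{t-1}$, so $\omega\cdot G>\lambda$ at time $t-1$. By \eqref{eq:small}, $|z_{t-1}|\ge2\lambda$, and so $|z_t|\ge\lambda\ge z_*$. The neuron is therefore aligned at time $t$. It stays aligned by Lemma~\ref{lem:step}.
\end{proof}

\subsection{The Network Stays Regular}

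Let $\mathcal S_\mu$ be the set of neurons aligned with $\mu$ at time $T_2$, and let $\mathcal S$ be the union of these sets. For $t\ge T_2$, define
\[
\gamma_\mu=\frac{\sqrt2}p\sum_{j\in\mathcal S_\mu}\alpha_j^2|z_j|,\qquad g_\mu=g(\gamma_\mu),\qquad\Delta(x)=yf_t(x)-\gamma_{\mu(x)} .
\]
We will use that $e^{-\gamma}\le g(\gamma)\le2e^{-\gamma}$ for $\gamma\ge0$.

\begin{lemma}\label{lem:phase2}
Suppose that each cluster has a neuron aligned with it throughout $[T_1,T_2]$. Then $g_\mu\le11\lambda$ at time $T$ for every $\mu$. For all $t\in[T_2,T+d^{1/10}]$, we have $g_\mu\in[\bar g_t/\Lambda,\Lambda\bar g_t]$ and
\begin{equation}\label{eq:Delta}
\max(\E\Delta^2,\hE\Delta^2)^{1/2}\le C\rho\bar g_t\,(1+\max_\mu\gamma_\mu)/z_* .
\end{equation}
\end{lemma}
\begin{proof}
We prove the following by induction on $t\ge T_2$.
\begin{enumerate}
\item[(i)] Each neuron in $\mathcal S_\mu$ is aligned with $\mu$.
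\item[(ii)] Each neuron outside $\mathcal S$ has $\|(w,a)\|\le\sqrt\theta$.
\item[(iii)] $g_\mu\in[\bar g_t/\Lambda,\Lambda\bar g_t]$, and $g_\mu\ge z_*$ if $t\le T$.
\end{enumerate}

\emph{Step 1: (i)--(iii) imply \eqref{eq:Delta} and regularity.} Delete the neurons outside $\mathcal S$, and the component $\off$ of each neuron in $\mathcal S$. The resulting network has margin exactly $\gamma_{\mu(x)}$. Hence
\[
|\Delta(x)|\le\frac1p\sum_{j\in\mathcal S}\alpha_j^2|\omega_{\mathrm{off},j}\cdot x|+\frac1p\sum_{j\notin\mathcal S}|a_j||w_j\cdot x| .
\]
Since $\frac1p\sum_{j\in\mathcal S}\alpha_j^2\le\sum_\mu\gamma_\mu/z_*$ and $\theta\le\rho\bar g_t$, (E1) gives \eqref{eq:Delta}. For $\gamma\ge0$ and all real $\Delta$,
\[
|g(\gamma+\Delta)-g(\gamma)|\le C|\Delta|/(1+\gamma).
\]
Indeed, use $0\le g\le2$ if $|\Delta|\ge(1+\gamma)/2$, and $|g'(r)|\le2e^{-r}$ otherwise. By (iii), the four margins differ by at most $\log(2\Lambda^2)$. So the empirical $L^2$ norm of $g(yf_t)-g_{\mu(x)}$ is at most $C\rho\bar g_t\log(\Lambda)/z_*\le\sqrt\rho\,\bar g_t$. The network is therefore regular.

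Suppose now that (i)--(iii) hold on $[T_2,t-1]$. Lemma~\ref{lem:step} gives (i) at time $t$. It also shows that the increments of $\log\gamma_\mu$ up to time $t$ obey the bounds in \eqref{eq:rate}.

\emph{Step 2: proof of (ii).} By Lemma~\ref{lem:small} with $t_1=0$, a neuron outside $\mathcal S$ has $\alpha_{T_2}\le\theta/\rho$. Up to time $T$ we have $\|w\|\le\alpha$ and $|\omega\cdot G|\le3$. Hence $\alpha\le(\theta/\rho)e^{3\eta(T-T_2)}\le\theta^{0.7}$ on this range. After time $T$, step $r$ multiplies $\|(w,a)\|$ by at most $1+C\eta\Lambda\bar g_r$. Since $\sum_{k\le d^{1/10}}\eta\bar g_{T+k}=O(\log\log d)$, the total factor is polylogarithmic in $d$. This gives (ii).

\emph{Step 3: proof of (iii) up to time $T$.} Lemma~\ref{lem:mass} gives $\gamma_\mu\le\sqrt2M_t\le3/\lambda$. Thus $1\ge g_\mu\ge z_*\ge1/\Lambda$.

\emph{Step 4: the margins at time $T$.} At time $T_1$, the neuron given for $\mu$ has $\alpha^2|z|/p\ge z_*\theta^24^{-T_1}/p\ge\theta^{2.002}$. By Lemma~\ref{lem:small} and \eqref{eq:rate}, the logarithm of this quantity gains at least $1.98\,\tau\eta$ per step until $T_2$. After $T_2$, so does $\log\gamma_\mu$, as long as $\gamma_\mu\le10^{-3}$. Hence $\gamma_\mu$ reaches $10^{-3}$ by time $1.015\,T_0$.

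Define $\gamma^\circ$ by $g(\gamma^\circ)=10\lambda$. Before time $T$, the increment of $\log\gamma_\mu$ is at least $3\eta\lambda$ when $\gamma_\mu\le\gamma^\circ$, and is always at least $-4\eta\lambda$. So after $O(1)$ further steps we have $\gamma_\mu\ge e^{-4\eta\lambda}\gamma^\circ$, and this persists until $T$. Since $|(\log g)'|\le1$, we get $g_\mu\le11\lambda$ at time $T$.

\emph{Step 5: proof of (iii) after time $T$.} Let $Y_k$ be the value of $e^{\gamma_\mu}$ at time $T+k$. By Steps 3 and 4, $e\le Y_0\le1/z_*$. By \eqref{eq:rate},
\[
\eta g_\mu\gamma_\mu/2\le\gamma_\mu'-\gamma_\mu\le2\eta g_\mu\gamma_\mu/z_*\le1 .
\]
Since $1\le g_\mu e^{\gamma_\mu}\le2$, it follows that
\[
\tfrac12\eta\log Y_k\le Y_{k+1}-Y_k\le8\eta z_*^{-1}\log Y_k .
\]
Using $1\le\log Y_k\le\sqrt{Y_k}$, we first get $e+\eta k/2\le Y_k\le(z_*^{-1/2}+4\eta k/z_*)^2$. Inserting these bounds into the logarithms and summing shows that
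\[
Y_k\big/\big((1+\eta k)\log(e+\eta k)\big)
\]
lies between two positive constants that depend only on $z_*$. As $\Lambda$ was chosen large in terms of $z_*$, this proves (iii).
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Fix $R\ge0$. For each of the four values of $(\sign a_0,\sign z_0)$, select the first neuron that has these signs and satisfies $\sqrt d\,|z_0|>R$. Given that it exists, its initialization has the conditional law in Lemma~\ref{lem:phase1}, up to a symmetry of the data. The exceptional events in that lemma, apart from the typical event, depend only on this neuron, the training set and the minibatches.

For $R=0$, all four neurons exist except with probability $4(3/4)^p$. Since $\sqrt d\,|z_0|$ converges to a half-normal variable, Lemma~\ref{lem:phase1} fails for one of them with probability at most $C\eta^{1/4}+o(1)\le\delta$. If $p\to\infty$, then for every fixed $R>0$ the four neurons exist with probability $1-o(1)$, and the failure probability is at most $C\sqrt\eta/R+o(1)$. The conclusion of the theorem does not involve $R$, so in this case its failure probability will be $o(1)$.

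Suppose that the typical event holds and that Lemma~\ref{lem:phase1} succeeds for all four neurons. By Lemma~\ref{lem:small}, they are aligned with the four different clusters throughout $[T_1,T_2]$. Thus Lemma~\ref{lem:phase2} applies. The loss $\ell$ is $2$-Lipschitz, and $\ell(\gamma)\le2g(\gamma)$ for $\gamma\ge0$. By \eqref{eq:Delta},
\[
L(f_t)\le2\max_\mu g_\mu+C\rho\bar g_t(1+\max_\mu\gamma_\mu)/z_* .
\]
At $t=T$ this is at most $22\lambda+C\rho/(\lambda z_*)\le25\lambda$. At $t=T+k$ we have $g_\mu\le\Lambda\bar g_t$ and $\gamma_\mu\le\log(2\Lambda/\bar g_t)=O(\log(e+\eta k))$. Hence $L(f_{T+k})=O(1/(1+\eta k))$, which is the second claim.
\end{proof}

\section{Lower Bound of $\Omega(d)$ at Fixed Width}\label{app:lower}

Gradient methods keep each $w_j$ in the span $V$ of the training inputs and the initial first-layer weights. This is true for any loss, step sizes, batches, momentum and weight decay. Glasgow \cite{glasgow} gives a lower bound of order $d/\log^2d$ for all rotationally invariant algorithms. For networks of fixed width with weights in $V$, the logarithms can be removed.

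\begin{proposition}\label{prop:lower}
For every $p$ there is $c_p>0$ such that the following holds with probability $1-o(1)$ if $n\le c_pd$. Every network of width $p$ with $w_1,\dots,w_p\in V$ has $\P(yf(x)\le0)\ge0.4$, and hence $L(f)\ge0.8\log2$.
\end{proposition}
\begin{proof}
Adding samples enlarges $V$, so take $n=\lfloor c_pd\rfloor$. Let $X$ be the $d\times n$ matrix of training inputs. With probability $1-o(1)$, we have $\|Xu\|\ge\frac12\sqrt d\|u\|$ for all $u$. Always $\|Xu\|_\infty\le\sqrt n\|u\|$. The orthogonal complement of the range of $X$ in $V$ is a uniformly random $p$-dimensional subspace of a space of dimension $d-n$. With probability $1-o(1)$, all its unit vectors have sup norm $o(1)$. So every unit $w\in V$ satisfies $\|w\|_\infty\le3\sqrt{c_p}$.

For such a $w$, flipping $x_1$ changes $\one(w\cdot x>0)$ only if $|w\cdot x|\le2|w_1|$. By Berry--Esseen, this has probability at most $C\sqrt{c_p}$. The prediction $\one(f(x)>0)$ is determined by the indicators $\one(w\cdot x>0)$ for the $p+2^p$ vectors $w_j$ and $\sum_{j\in J}a_jw_j$, $J\subset[p]$, all of which lie in $V$. For small $c_p$, flipping $x_1$ therefore changes the prediction with probability at most $0.2$. It always changes the label. So in at least a $0.8$ fraction of the pairs of points that differ only in $x_1$, one point of the pair has $yf(x)\le0$.
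\end{proof}

\end{document}
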